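\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\BN}{\mathcal{B}_{\mathcal{N}}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\begin{frontmatter}
\title{Representer Theorems for All Solutions\\ in Hypothesis Spaces for Deep Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wang, Xu and Yan constructed a reproducing kernel Banach space whose kernel is a deep neural network from $\R^s$ to $\R^t$ multiplied by a weight function. They proved that minimum norm interpolation (MNI) and regularized learning from $m$ samples have \emph{some} solution that is a sum of $tm$ kernel terms. This paper establishes representer theorems for \emph{every} solution, at all depths and widths. For the sigmoid network with the Gaussian weight, and for a class of related kernels, every solution for every dataset is a finite kernel expansion, and the MNI solutions form a polytope. For any smooth or piecewise analytic activation function, including ReLU, an arbitrarily small change of the weight preserves the function space and gives more. For almost all inputs and all attainable outputs, the MNI solution is unique and has at most $tm$ terms. For all datasets, every solution has at most $(s+t)m$ terms. Neither bound can be lowered in general, and the change of weight cannot be omitted.
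\end{abstract}
\end{frontmatter}

\section{Introduction}
Representer theorems explain why learning problems posed in infinite-dimensional spaces are solved by finite models. In a reproducing kernel Hilbert space the explanation is complete, since the interpolant of minimum norm is unique. The spaces used for neural networks do not have strictly convex norms. A learning problem in such a space may have many solutions, and the existence of one finite network among them does not determine the form of the others.

Wang, Xu and Yan \cite{WXY} proposed a hypothesis space $\BN$ for deep learning. It is a reproducing kernel Banach space with kernel $\cK(x,\theta)=\cN(x,\theta)\rho(\theta)$, where $\cN(\cdot,\theta):\R^s\to\R^t$ is a deep neural network (DNN) and $\rho$ is a weight function. Their examples are the Gaussian weight and the sigmoid and ReLU activation functions. Their kernel representer theorems \cite[Theorems 16 and 18]{WXY} state that the minimum norm interpolation (MNI) problem and the regularization problem with $m$ samples each have a solution $\sum_{\ell=1}^{tm}\beta_\ell\cK(\cdot,\theta_\ell)$. The parameters $\theta_\ell$ lie in the set $\Theta(\hat g)$ where a data-dependent dual function $\hat g$ attains its maximum modulus. Two questions remain. Is every solution a finite network? Is the set $\Theta(\hat g)$, over which they propose to solve a linear program, finite?

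We first answer both questions affirmatively for the sigmoid network with the Gaussian weight (Theorem \ref{thm:finite}). The depth, the widths and the data are arbitrary. The theorem covers all activation functions that are rational in exponentials, as well as weights of polynomial decay. The proof uses the backpropagation equations to show that a critical point of $\hat g$ depends algebraically on the exponentials of the pre-activations. A transcendence theorem of Ax then excludes arcs of critical points.

We next consider arbitrary smooth or piecewise analytic activation functions. We perturb the weight at random, keeping the same space of functions and changing its norm by a factor of at most $1+\varepsilon$. Almost surely, the following holds (Theorem \ref{thm:generic}). For almost all inputs and \emph{all} attainable outputs, the $tm$-term expansion of \cite{WXY} is the only MNI solution, and its coefficients solve a linear system of full column rank. For \emph{all} datasets, $\Theta(\hat g)$ has at most $(s+t)m$ points.

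Three examples show the limits of these results. With the Gaussian weight, ReLU networks of any depth admit solutions that are not finite networks, and sigmoid networks admit solutions that need $2^{m/2-1}$ terms. Moreover, there are weights near which the numbers $tm$ and $(s+t)m$ cannot be reduced by any small perturbation.

Most representer theorems for networks concern one solution or the extreme points of the solution set. This is so for the abstract results \cite{Boyer,Bredies}, for the shallow networks of \cite{Bartolucci1,Parhi,Shenouda}, and for the deep networks of \cite{Bartolucci2,NN,WXY}. The closest results on all solutions that we know of concern one hidden layer. De Dios and Bruna \cite{deDios} and Del Grande, Brune and Carioni \cite{DelGrande} obtained finite support of minimizers for shallow ReLU networks with scalar output. Nakhleh, Shenouda and Nowak \cite{NSN} proved almost sure uniqueness for univariate multi-task ReLU networks. Two of our methods have precedents in other fields. The use of Ax's theorem to exclude arcs of critical points comes from H.~Wang's work on Gaussian mixtures \cite{HWang}, extended in \cite{AR,Okuno}; see also \cite{HWang2} for uniqueness in that setting. The additional step needed for networks is Lemma \ref{lem:algebraic}. The principle that one generic perturbation bounds the number of minimizers throughout a finite-dimensional family was established for Lagrangian systems by Bernard and Contreras \cite{BC}, following Ma\~n\'e \cite{Mane}. Lemma \ref{lem:count} is an analogue of it.

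The paper has six sections and an appendix. Section \ref{sec:setting} describes the learning models and their solution sets. Section \ref{sec:finite} treats sigmoid-type kernels, and Section \ref{sec:generic} treats generic weights. Section \ref{sec:sharp} presents the examples, and Section \ref{sec:conclusion} contains concluding remarks. The appendix states the classical results used in the proofs.

\section{Learning in the Hypothesis Space}\label{sec:setting}
In this section we recall the setting of \cite{WXY} and express the solution set of the MNI problem through a dual function.

Write $\mathbb{N}_n:=\{1,\dots,n\}$. Fix a depth $D\ge2$, widths $m_0=s,m_1,\dots,m_{D-1},m_D=t$, and a continuous function $\sigma:\R\to\R$, applied entrywise. For $\bW_l\in\R^{m_l\times m_{l-1}}$ and $\mathbf b_l\in\R^{m_l}$, set
\[
\cN^1(x):=\bW_1x+\mathbf b_1,\qquad \cN^{l+1}(x):=\bW_{l+1}\sigma(\cN^l(x))+\mathbf b_{l+1},\quad l\in\mathbb{N}_{D-1}.
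\]
We collect all weights and biases in $\theta\in\Theta:=\R^p$ and put $\cN(x,\theta):=\cN^D(x)$. Norms and inner products without subscripts are Euclidean for vectors and Frobenius for matrices.

A continuous function $\rho:\Theta\to(0,\infty)$ is an \emph{admissible weight} if $\cK(x,\cdot):=\cN(x,\cdot)\rho(\cdot)$ vanishes at infinity for each $x\in\R^s$. The space $\BN$ consists of the functions
\[
f_\mu:=\int_\Theta\cK(\cdot,\theta)\,d\mu(\theta),
\]
where $\mu$ is a finite signed Radon measure. Its norm is $\|f\|_{\BN}:=\min\{\|\mu\|_{\mathrm{TV}}:f_\mu=f\}$. The minimum exists by the Banach--Alaoglu theorem, because the constraint set is weak* closed.

The \emph{length} of $f$ is the least $n$ for which $f=\sum_{\ell=1}^n\beta_\ell\cK(\cdot,\theta_\ell)$, and is infinite if there is no such $n$. A function of length $n\geq1$ is a DNN of depth $D$ with hidden widths $nm_l$ \cite[Proposition 1]{WXY}.

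Let $\bX=[x_1,\dots,x_m]\in\R^{s\times m}$ and $\bY\in\R^{t\times m}$, and write $f(\bX):=[f(x_1),\dots,f(x_m)]$. The MNI problem is
\begin{equation}\label{MNI}
\min\{\|f\|_{\BN}:f\in\BN,\ f(\bX)=\bY\}.
\end{equation}
We call $\bY$ \emph{attainable} if this problem is feasible. For a loss function $\mathcal Q:\R^{t\times m}\to[0,\infty)$ and $\lambda>0$, the regularization problem is
\begin{equation}\label{REG}
\min\{\mathcal Q(f(\bX)-\bY)+\lambda\|f\|_{\BN}:f\in\BN\}.
\end{equation}
Every solution $\hat f$ of \eqref{REG} solves \eqref{MNI} with $\hat f(\bX)$ in place of $\bY$. For $\bY=\mathbf0$, the only solution of \eqref{MNI} is zero. Hence bounds on the lengths of all solutions of \eqref{MNI} with nonzero outputs carry over to \eqref{REG}, whatever $\mathcal Q$ and $\lambda$ are.

For $\bC=[c_1,\dots,c_m]\in\R^{t\times m}$, define
\[
F_{\bX,\bC}(\theta):=\langle\bC,\cN(\bX,\theta)\rangle=\sum_{j=1}^m\langle c_j,\cN(x_j,\theta)\rangle .
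\]
We call $g=F_{\bX,\bC}\,\rho$ a \emph{dual function at $\bX$} if $\|g\|_\infty=1$. The set $\Theta(g):=\{\theta:|g(\theta)|=1\}$ is then nonempty and compact. The dual problem of \eqref{MNI} is
\begin{equation}\label{DUAL}
\max\{\langle\bC,\bY\rangle:\|F_{\bX,\bC}\,\rho\|_\infty=1\}.
\end{equation}
Throughout, $\hat g$ denotes the dual function given by any solution $\hat\bC$ of \eqref{DUAL}. It differs from the function $\hat g$ of \cite{WXY} by a positive factor, which does not affect $\Theta(\hat g)$.

The next proposition is a standard consequence of duality.

\begin{proposition}\label{prop:dual}
Suppose that $\rho$ is admissible and $\bX\in\R^{s\times m}$.

(i) If $g$ is a dual function at $\bX$ and $\gamma$ is a finite positive measure on $\Theta(g)$, then
\begin{equation}\label{form}
f=\int_{\Theta(g)}\sign(g(\theta))\,\cK(\cdot,\theta)\,d\gamma(\theta)
\end{equation}
solves \eqref{MNI} with $\bY:=f(\bX)$.

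(ii) If $\bY\ne\mathbf0$ is attainable, then \eqref{MNI} and \eqref{DUAL} have solutions, and every solution of \eqref{MNI} has the form \eqref{form} with $g=\hat g$.
\end{proposition}
\begin{proof}
For a dual function $g=F_{\bX,\bC}\,\rho$ and any $\mu$, we have
\begin{equation}\label{weak}
\langle\bC,f_\mu(\bX)\rangle=\int_\Theta g\,d\mu\le\|\mu\|_{\mathrm{TV}}.
\end{equation}
Equality holds exactly when $\mu=\sign(g)\gamma$ for a positive measure $\gamma$ on $\Theta(g)$. The left-hand side depends only on $f_\mu(\bX)$, so (i) follows.

For attainable $\bZ$, let $V(\bZ)$ be the minimum of $\|\mu\|_{\mathrm{TV}}$ over the weak* closed set $\{\mu:f_\mu(\bX)=\bZ\}$. This minimum is attained, and it equals the optimal value of \eqref{MNI} with outputs $\bZ$. The function $V$ is a norm on the space of attainable matrices. By the Hahn--Banach theorem there is $\bC$ with $\langle\bC,\bY\rangle=V(\bY)$ and $|\langle\bC,\bZ\rangle|\le V(\bZ)$ for all attainable $\bZ$. Put $g:=F_{\bX,\bC}\,\rho$. Taking $\bZ=\cK(\bX,\theta)$ gives $\|g\|_\infty\le1$. An optimal measure for $\bY$ gives $V(\bY)\le\|g\|_\infty V(\bY)$, so $\|g\|_\infty=1$. By \eqref{weak}, problem \eqref{DUAL} therefore has a solution and has the value $V(\bY)$.

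Finally, any solution of \eqref{MNI} is $f_\mu$ for some $\mu$ with $\|\mu\|_{\mathrm{TV}}=V(\bY)$. This measure gives equality in \eqref{weak} for $g=\hat g$, which proves (ii).
\end{proof}

If $\Theta(\hat g)=\{\theta_1,\dots,\theta_n\}$ is finite, Proposition \ref{prop:dual} shows that the solutions of \eqref{MNI} are exactly the functions
\begin{equation}\label{expansion}
\hat f=\sum_{\ell=1}^n\gamma_\ell\sign(\hat g(\theta_\ell))\,\cK(\cdot,\theta_\ell),\qquad\gamma_\ell\ge0,
\end{equation}
whose coefficients satisfy
\begin{equation}\label{system}
\sum_{\ell=1}^n\gamma_\ell\sign(\hat g(\theta_\ell))\,\cK(\bX,\theta_\ell)=\bY.
\end{equation}
Pairing \eqref{system} with $\hat\bC$ gives $\sum_\ell\gamma_\ell=\langle\hat\bC,\bY\rangle$, so these functions form a polytope. Our task is thus to control $\Theta(g)$ for all dual functions $g$.

\section{Representer Theorem for Sigmoid-Type Kernels}\label{sec:finite}
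This section shows that $\Theta(g)$ is always finite under the following two hypotheses.

\begin{description}
\item[(H1)] There are $\omega_1,\dots,\omega_k\in\mathbb C$ and complex polynomials $P_1,P_2$ such that
\[
\sigma(z)=\frac{P_1(e^{\omega_1z},\dots,e^{\omega_kz})}{P_2(e^{\omega_1z},\dots,e^{\omega_kz})},\qquad z\in\R,
\]
and the denominator has no real zero.
\item[(H2)] The weight is admissible and has the form $\rho(\theta)=\phi(\|\theta\|^2)$, where $R:=-2\phi'/\phi$ is a rational function with no zero or pole in $[0,\infty)$.
\end{description}
The sigmoid $1/(1+e^{-z})$, $\tanh$ and $\sin$ satisfy (H1). For these bounded activation functions, (H2) holds for the Gaussian weight $\exp(-\|\theta\|^2)$ and for $(1+\|\theta\|^2)^{-\alpha}$ with $\alpha>1/2$. Under (H1) and (H2), dual functions are real analytic.

We begin by writing down the equations of a critical point. Fix $\bX$ and $\bC$, and abbreviate $F:=F_{\bX,\bC}$. Put $\bA_l:=[\bW_l,\mathbf b_l]$ and
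\[
\bH_0:=\begin{bmatrix}\bX\\ \mathbf1^\top\end{bmatrix},\qquad \bZ_l:=\bA_l\bH_{l-1},\qquad \bH_l:=\begin{bmatrix}\sigma(\bZ_l)\\ \mathbf1^\top\end{bmatrix}.
\]
Then $F=\langle\bC,\bA_D\bH_{D-1}\rangle$. The chain rule gives $\nabla_{\bA_l}F=\Delta_l\bH_{l-1}^\top$, where
\begin{equation}\label{backprop}
\Delta_D:=\bC,\qquad\Delta_l:=\sigma'(\bZ_l)\odot(\bW_{l+1}^\top\Delta_{l+1}),\quad l\in\mathbb{N}_{D-1},
\end{equation}
and $\odot$ is the entrywise product. Moreover, $\nabla(F\rho)=\rho\,(\nabla F-R(\|\theta\|^2)F\theta)$. A critical point of $F\rho$ at which $F\ne0$ therefore satisfies
\begin{equation}\label{critical}
\bA_l=\eta\,\Delta_l\bH_{l-1}^\top,\quad l\in\mathbb{N}_D,\qquad\text{where}\quad\eta:=\frac1{R(\|\theta\|^2)F(\theta)}.
\end{equation}

Now let $I$ be an open interval, and let $\theta:I\to\Theta$ be a real analytic map whose values are such critical points. We regard all the quantities above as functions on $I$. They belong to the field $\mathbb M$ of quotients of complex-valued real analytic functions on $I$. Let $u_1,\dots,u_N$ list the functions $\omega_iz$, where $i\in\mathbb{N}_k$ and $z$ is an entry of one of $\bZ_1,\dots,\bZ_{D-1}$. Define the subfield
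\[
\mathbb E:=\mathbb C(e^{u_1},\dots,e^{u_N})\subseteq\mathbb M .
\]
The next lemma recovers the parameters from this field, starting at the output layer.

\begin{lemma}\label{lem:algebraic}
Suppose that (H1) and (H2) hold. Then every coordinate of the map $\theta$, and every $u_i$, is algebraic over $\mathbb E$.
\end{lemma}
\begin{proof}
By (H1), the entries of $\bH_0,\dots,\bH_{D-1}$ and of $\sigma'(\bZ_1),\dots,\sigma'(\bZ_{D-1})$ lie in $\mathbb E$. Let $T$ be an indeterminate. We define matrices over $\mathbb E[T]$ by descending recursion on $l$:
\[
\widetilde\Delta_D:=\bC,\qquad
\widetilde\bA_l:=T\,\widetilde\Delta_l\bH_{l-1}^\top,\qquad
\widetilde\Delta_{l-1}:=\sigma'(\bZ_{l-1})\odot(\widetilde\bW_l^\top\widetilde\Delta_l)\quad(l\ge2),
\]
where $\widetilde\bW_l$ is $\widetilde\bA_l$ without its last column. By \eqref{backprop}, \eqref{critical} and descending induction, we have $\Delta_l=\widetilde\Delta_l(\eta)$ and $\bA_l=\widetilde\bA_l(\eta)$. Thus the coordinates of $\theta$ and the entries of $\bZ_l=\bA_l\bH_{l-1}$ lie in $\mathbb E[\eta]$. It remains to show that $\eta$ is algebraic over $\mathbb E$.

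Let $q\in\mathbb E[T]$ be the sum of the squares of the entries of $\widetilde\bA_1,\dots,\widetilde\bA_D$. Then $q(0)=0$ and $q(\eta)=\|\theta\|^2$. Let $\kappa\in\mathbb E$ be the sum of the squares of the entries of $\bC\bH_{D-1}^\top$. Equation \eqref{critical} with $l=D$ yields
\[
F=\langle\bC\bH_{D-1}^\top,\bA_D\rangle=\kappa\eta .
\]
The definition of $\eta$ now gives $\kappa\eta^2R(q(\eta))=1$. Write $R=R_1/R_2$ with coprime polynomials. Then $\eta$ is a root of
\[
\kappa\,T^2R_1(q(T))-R_2(q(T))\in\mathbb E[T].
\]
This polynomial is nonzero, because its constant term is $-R_2(0)$, which is nonzero by (H2).
\end{proof}

We combine this lemma with Ax's theorem.

\begin{proposition}\label{prop:finite}
Suppose that (H1) and (H2) hold. Then $\Theta(g)$ is finite for every $\bX$ and every dual function $g$ at $\bX$.
\end{proposition}
\begin{proof}
The set $\Theta(g)$ is the zero set of the analytic function $g^2-1$, and it is compact. Suppose that it is infinite. Then it has a non-isolated point, and Lemma \ref{lem:semianalytic} provides a nonconstant analytic map $\theta:I\to\Theta(g)$. Each of its values maximizes or minimizes $g$, and is thus a critical point with $F\ne0$. Hence Lemma \ref{lem:algebraic} applies.

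After reordering, let $u_1,\dots,u_d$ be a maximal subfamily of the $u_i$ that is linearly independent over $\mathbb Q$ modulo constants. Each $u_i$ is a rational combination of $u_1,\dots,u_d$ plus a constant. Consequently $\mathbb E$ is algebraic over $\mathbb C(e^{u_1},\dots,e^{u_d})$. By Lemma \ref{lem:algebraic}, so are $u_1,\dots,u_d$. Therefore
\[
\operatorname{trdeg}_{\mathbb C}\mathbb C(u_1,\dots,u_d,e^{u_1},\dots,e^{u_d})\le d .
\]
If $d\ge1$, this contradicts Lemma \ref{lem:Ax}. Thus $d=0$ and $\mathbb E=\mathbb C$. By Lemma \ref{lem:algebraic}, the coordinates of $\theta$ are algebraic over $\mathbb C$, hence constant. This is a contradiction.
\end{proof}

We can now state the first representer theorem.

\begin{theorem}\label{thm:finite}
Suppose that (H1) and (H2) hold, and let $\bX\in\R^{s\times m}$ be arbitrary.

(i) For every attainable $\bY\ne\mathbf0$, the set $\Theta(\hat g)$ is finite, and the solution set of \eqref{MNI} is the polytope given by \eqref{expansion} and \eqref{system}.

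(ii) For all $\bY$, $\mathcal Q$ and $\lambda>0$, every solution of \eqref{REG} has finite length.

(iii) If $\sigma$ is the sigmoid or $\tanh$ and $\rho(\theta)=\exp(-\|\theta\|^2)$, then the cardinality in (i) and the lengths in (ii) are at most
\[
2^{r^2}(6pD)^{p+r},\qquad r:=1+m(m_1+\dots+m_{D-1}).
\]
\end{theorem}
\begin{proof}
Items (i) and (ii) follow from Proposition \ref{prop:finite} and Section \ref{sec:setting}.

For (iii), consider the $r$ functions on $\Theta$ consisting of the entries of $\sigma(\bZ_1),\dots,\sigma(\bZ_{D-1})$, in this order, followed by $\rho$. We have $\sigma'=\sigma-\sigma^2$ or $\sigma'=1-\sigma^2$. By induction on $l$, each partial derivative of an entry of $\sigma(\bZ_l)$ is a polynomial of degree at most $3l-1$ in $\theta$, that entry, and the entries of earlier layers. Also $\nabla\rho=-2\rho\theta$. The $r$ functions thus form a Pfaffian chain of degree at most $3D-4$.

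For a dual function $g$, the functions $g-1$ and $g+1$ are polynomials of degree at most $3$ in $\theta$ and this chain. Their zero sets are finite, so Lemma \ref{lem:Khovanskii} bounds the size of each by $2^{r(r-1)/2+1}(6pD)^{p+r}$. Since $r\ge2$, we have $r(r-1)/2+2\le r^2$, and (iii) follows.
\end{proof}

In particular, the linear program over $\Theta(\hat g)$ proposed in \cite[Section 5]{WXY} has finitely many variables for these kernels. With nonnegative coefficients, it describes the entire solution set.

\section{Representer Theorem for Generic Weights}\label{sec:generic}
The construction of $\BN$ leaves the weight free. In this section we use that freedom to obtain uniqueness and bounds linear in $m$, under the following hypothesis.

\begin{description}
\item[(H3)] Either $\sigma\in C^\infty(\R)$, or $\sigma$ is continuous and $\R$ is a finite union of intervals on each of which $\sigma$ agrees with a function that is real analytic on $\R$.
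\end{description}
This includes ReLU and its integer powers, leaky ReLU, ELU, softplus, SiLU, GELU and the sigmoid. Every such $\sigma$ is locally Lipschitz.

We start from an admissible weight $\rho\in C^\infty(\Theta)$. Any admissible weight is within a factor arbitrarily close to $1$ of a smooth one, since its logarithm can be approximated uniformly by smooth functions.

We first construct the perturbation. Let $B_1,B_2,\dots$ enumerate the closed balls in $\Theta$ with rational centers and positive rational radii. Let $B_\nu^*$ be the closed ball concentric with $B_\nu$ and of twice the radius. Choose smooth functions $\chi_\nu:\Theta\to[0,1]$ equal to $1$ on $B_\nu$ and to $0$ outside $B_\nu^*$. Given $\varepsilon>0$, set $\varepsilon_\nu:=2^{-\nu}\varepsilon/\|\chi_\nu\|_{C^\nu}$. We equip the compact space $\Xi:=[0,1]^{\mathbb N}$ with the product of Lebesgue measures, and define
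\begin{equation}\label{perturb}
\psi_\xi:=\sum_{\nu=1}^\infty\xi_\nu\varepsilon_\nu\chi_\nu,\qquad\rho_\xi:=\frac{\rho}{1+\psi_\xi},\qquad\xi\in\Xi.
\end{equation}
The series converges uniformly together with all its derivatives, and $0\le\psi_\xi\le\varepsilon$. Both $\psi_\xi(\theta)$ and $\nabla\psi_\xi(\theta)$ are continuous in $(\xi,\theta)$.

The weight $\rho_\xi$ is admissible. A measure $\mu$ represents $f$ with the weight $\rho$ exactly when $(1+\psi_\xi)\mu$ represents $f$ with the weight $\rho_\xi$. Hence the two weights define the same space of functions, and the new norm lies between the old norm and $1+\varepsilon$ times the old norm. If $g=F_{\bX,\bC}\,\rho_\xi$ is a dual function for $\rho_\xi$, then
\begin{equation}\label{contact}
|F_{\bX,\bC}|\,\rho-1-\psi_\xi\le0\ \text{ on }\Theta,\quad\text{with equality exactly on }\Theta(g).
\end{equation}

The first lemma deals with the points at which the network is not differentiable.

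\begin{lemma}\label{lem:strata}
Suppose that (H3) holds and $\bX$ is fixed. Then $\Theta$ is a countable union of smooth submanifolds, on each of which $\cN(\bX,\cdot)$ is of class $C^\infty$.
\end{lemma}
\begin{proof}
Only the piecewise analytic case needs proof. Assign one of the intervals in (H3) to each pair consisting of a hidden neuron and a sample, and replace $\sigma$ at that pair by the corresponding analytic function. The pre-activations and outputs of the modified network are analytic on $\Theta$. The set on which all modified pre-activations lie in their assigned intervals is semianalytic. On this set the modified and original networks agree at $\bX$, by induction on the layers. These finitely many sets cover $\Theta$, and we apply Lemma \ref{lem:semianalytic} to each of them.
\end{proof}

The key step is to turn a linear dependence among kernel values on $\Theta(g)$ into a critical point of a single scalar function. The dual variable $\bC$ is one of the arguments of that function. This is why the exceptional set does not depend on the outputs.

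\begin{lemma}\label{lem:independent}
Suppose that (H3) holds and $\bX$ is fixed. For almost every $\xi\in\Xi$, every dual function $g$ at $\bX$ for the weight $\rho_\xi$ has the property that the family $(\cN(\bX,\theta))_{\theta\in\Theta(g)}$ is linearly independent.
\end{lemma}
\begin{proof}
Suppose that the property fails for $\xi$ and $g=F_{\bX,\bC}\,\rho_\xi$. Then there are distinct $\theta_1,\dots,\theta_n\in\Theta(g)$ and real numbers $a_1=1,a_2,\dots,a_n$ such that
\begin{equation}\label{dependence}
\sum_{i=1}^na_i\varsigma_i\,\rho(\theta_i)\cN(\bX,\theta_i)=\mathbf0,\qquad\varsigma_i:=\sign(g(\theta_i)).
\end{equation}
Choose $\nu$ so that $\theta_1$ is interior to $B_\nu$ and $\theta_2,\dots,\theta_n\notin B_\nu^*$. Put $\widetilde\psi:=\psi_\xi-\xi_\nu\varepsilon_\nu\chi_\nu$, which does not depend on $\xi_\nu$. Let $M_i\ni\theta_i$ be manifolds from Lemma \ref{lem:strata}. On $M_1\times\dots\times M_n\times\R^{t\times m}\times\R^{n-1}$, define the smooth function
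\[
\Lambda(\theta_1',\dots,\theta_n',\bC',a_2',\dots,a_n'):=\sum_{i=1}^na_i'\Big(\varsigma_iF_{\bX,\bC'}(\theta_i')\rho(\theta_i')-1-\widetilde\psi(\theta_i')\Big),\qquad a_1':=1.
\]

We claim that $(\theta_1,\dots,\theta_n,\bC,a_2,\dots,a_n)$ is a critical point of $\Lambda$. The difference $\psi_\xi-\widetilde\psi$ equals $\xi_\nu\varepsilon_\nu$ near $\theta_1$ and vanishes near $\theta_2,\dots,\theta_n$. By \eqref{contact}, the $i$-th bracket with $\bC'=\bC$ has a local maximum at $\theta_i$. Hence the derivative of $\Lambda$ along $M_i$ vanishes. For $i\ge2$ the value of that bracket is $0$, so the derivative in $a_i'$ vanishes. The gradient in $\bC'$ is the left-hand side of \eqref{dependence}. This proves the claim. The corresponding critical value is the value of the first bracket, namely $\xi_\nu\varepsilon_\nu$.

There are countably many choices of $n$, $\nu$, the signs $\varsigma_i$ and the manifolds $M_i$. Fix one choice, and let $E$ be the set of all $\xi$ for which $\xi_\nu\varepsilon_\nu$ is a critical value of the associated function $\Lambda$. The set $E$ is a projection of a closed subset of a $\sigma$-compact space, so it is measurable. Since $\Lambda$ does not depend on $\xi_\nu$, Sard's theorem shows that every section of $E$ in the variable $\xi_\nu$ is null. By Fubini's theorem $E$ is null. The union of these countably many sets contains every $\xi$ for which the property fails.
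\end{proof}

The next lemma treats all inputs simultaneously.

\begin{lemma}\label{lem:count}
Suppose that $\sigma$ is locally Lipschitz and $m\in\mathbb N$. For almost every $\xi\in\Xi$, every dual function $g$ for the weight $\rho_\xi$, at any $\bX\in\R^{s\times m}$, satisfies $\#\Theta(g)\le(s+t)m$.
\end{lemma}
\begin{proof}
Put $n:=(s+t)m+1$. Suppose that $g=F_{\bX,\bC}\,\rho_\xi$ is a dual function and $\theta_1,\dots,\theta_n\in\Theta(g)$ are distinct. Choose $\nu_1,\dots,\nu_n$ such that $\theta_i\in B_{\nu_i}$ and the balls $B_{\nu_i}^*$ are pairwise disjoint. Let $\widetilde\psi$ be $\psi_\xi$ with these $n$ terms deleted. Define $G:\R^{(s+t)m}\to\R^n$ by
\[
G_i(\bX',\bC'):=\frac1{\varepsilon_{\nu_i}}\max_{\theta\in B_{\nu_i}}\Big(|F_{\bX',\bC'}(\theta)|\rho(\theta)-1-\widetilde\psi(\theta)\Big).
\]
By \eqref{contact}, we have $(\xi_{\nu_1},\dots,\xi_{\nu_n})=G(\bX,\bC)$.

The map $G$ does not depend on $\xi_{\nu_1},\dots,\xi_{\nu_n}$. It is locally Lipschitz, because $F_{\bX',\bC'}(\theta)$ is locally Lipschitz in all its variables and the balls are compact. Its domain has dimension $n-1$, so its range is null in $\R^n$. For fixed indices $\nu_i$, the set of $\xi$ with $(\xi_{\nu_1},\dots,\xi_{\nu_n})$ in the range of $G$ is $\sigma$-compact, and it is null by Fubini's theorem. Taking the union over all choices of indices completes the proof.
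\end{proof}

Together these lemmas give the second representer theorem.

\begin{theorem}\label{thm:generic}
Suppose that (H3) holds, $\rho$ is a smooth admissible weight, and $\varepsilon>0$. For almost every $\xi\in\Xi$, the space $\BN$ with the weight $\rho_\xi$ of \eqref{perturb} has the following properties for all $m\in\mathbb N$.

(i) There is a Lebesgue null set $E_m\subset\R^{s\times m}$ such that, for every $\bX\notin E_m$ and every attainable $\bY\ne\mathbf0$, problem \eqref{MNI} has exactly one solution. It is given by \eqref{expansion} with $n=\#\Theta(\hat g)\le tm$, and its coefficients are the unique solution of \eqref{system}.

(ii) For $\bX\notin E_m$ and all $\bY$, $\mathcal Q$ and $\lambda>0$, every solution of \eqref{REG} has length at most $tm$. If $\mathcal Q$ is strictly convex, then \eqref{REG} has exactly one solution.

(iii) For every $\bX\in\R^{s\times m}$ and every attainable $\bY\ne\mathbf0$, the solution set of \eqref{MNI} is the polytope given by \eqref{expansion} and \eqref{system}, with $n\le(s+t)m$. For all $\bX$, $\bY$, $\mathcal Q$ and $\lambda>0$, every solution of \eqref{REG} has length at most $(s+t)m$.
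\end{theorem}
\begin{proof}
It suffices to treat one value of $m$. Consider the pairs $(\xi,\bX)$ for which the property in Lemma \ref{lem:independent} fails. For each $n$, the witnesses $(\xi,\bX,\bC,\theta_1,\dots,\theta_n,a_2,\dots,a_n)$ are described by the inequality in \eqref{contact}, equality there at the points $\theta_i$, relation \eqref{dependence}, and distinctness of the $\theta_i$. The first three conditions define a closed set, and the last is open. The set of failing pairs is therefore $\sigma$-compact, and hence measurable. By Lemma \ref{lem:independent} and Fubini's theorem, its section $E_m$ at almost every $\xi$ is null.

Let $\bX\notin E_m$. The matrices $\cK(\bX,\theta)$, $\theta\in\Theta(\hat g)$, are linearly independent in $\R^{t\times m}$. Thus there are at most $tm$ of them, and \eqref{system} has at most one solution. Proposition \ref{prop:dual} now gives (i).

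The bound in (ii) follows from (i), as noted in Section \ref{sec:setting}. If $\mathcal Q$ is strictly convex, it is continuous, and \eqref{REG} has a solution by weak* compactness of bounded sets of measures. By strict convexity any two solutions take the same values at $\bX$. They solve the same MNI problem and therefore coincide.

Item (iii) follows from Lemma \ref{lem:count} and Section \ref{sec:setting}.
\end{proof}

\section{Sharpness of the Representer Theorems}\label{sec:sharp}
We now examine whether the hypotheses and the bounds can be improved. All examples come from Proposition \ref{prop:dual}(i), applied after scaling $\bC$ so that $\|F_{\bX,\bC}\,\rho\|_\infty=1$. Standard basis vectors are denoted by $\be_j$.

The first example shows that Theorem \ref{thm:finite} does not extend to ReLU, and that Theorem \ref{thm:generic} needs the perturbation.

\begin{proposition}\label{prop:relu}
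Suppose that $\sigma(z)=\max\{z,0\}$, $\rho(\theta)=\exp(-\|\theta\|^2)$ and $s,t\ge2$. For every depth $D\ge2$ and all widths, there is a dataset with $m=3$ for which \eqref{MNI} has a solution of infinite length.
\end{proposition}
\begin{proof}
Take $\bX=[\be_1,\be_2,\mathbf0]$ and $\bC=[\be_1,\be_2,-\be_1-\be_2]$. For $l<D$, let $\mathbf U_l$ be the matrix with the two columns $\sigma(\cN^l(\be_j))-\sigma(\cN^l(\mathbf0))$, $j=1,2$. Since $\sigma$ is $1$-Lipschitz, we have $\|\mathbf U_1\|\le\|\bW_1\|$ and $\|\mathbf U_l\|\le\|\bW_l\|\,\|\mathbf U_{l-1}\|$. Also $F_{\bX,\bC}=\sum_{j=1}^2(\bW_D\mathbf U_{D-1})_{jj}$, so the Cauchy--Schwarz inequality gives
\[
|F_{\bX,\bC}|\,\rho\le\prod_{l=1}^D\|\bW_l\|e^{-\|\bW_l\|^2}\le(2e)^{-D/2}.
\]

For $\varphi\in[0,\pi/2]$, let $v_\varphi:=\cos\varphi\,\be_1+\sin\varphi\,\be_2$, viewed in $\R^s$ or $\R^t$ as required. Let $\theta_\varphi$ have zero biases and the weights
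\[
\bW_1=2^{-1/2}\be_1v_\varphi^\top,\qquad\bW_l=2^{-1/2}\be_1\be_1^\top\ \ (1<l<D),\qquad\bW_D=2^{-1/2}v_\varphi\be_1^\top .
\]
Then $\cK(x,\theta_\varphi)=(2e)^{-D/2}\sigma(\langle v_\varphi,x\rangle)v_\varphi$, and $F_{\bX,\bC}\,\rho$ equals $(2e)^{-D/2}$ at $\theta_\varphi$. Hence
\[
f(x):=\int_0^{\pi/2}\sigma(\langle v_\varphi,x\rangle)\,v_\varphi\,d\varphi
\]
solves \eqref{MNI} with $\bY=f(\bX)$. For $\tau>0$, the second component of $f(\tau\be_1-\be_2)$ is
\[
\int_0^{\arctan\tau}(\tau\cos\varphi-\sin\varphi)\sin\varphi\,d\varphi=\frac{\tau-\arctan\tau}{2}.
\]
This function of $\tau$ is not piecewise affine, so $f$ is not a finite ReLU network.
\end{proof}

In the remaining examples, $\sigma$ is the sigmoid, $s\ge2$, $D=2$ and $m_1=1$. Thus
\begin{equation}\label{shallow}
\cN(x,\theta)=a\,\sigma(\langle w,x\rangle+b)+b',\qquad\theta=(w,b,a,b')\in\R^s\times\R\times\R^t\times\R^t .
\end{equation}
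We bound lengths from below by a classical argument for ridge functions; see \cite{Pinkus}.

\begin{lemma}\label{lem:ridge}
Suppose that $\cN$ is given by \eqref{shallow}. If $\beta_i\ne0$, $a_i\ne\mathbf0$, and the vectors $w_i$ are nonzero and pairwise nonparallel, then $\sum_{i=1}^n\beta_i\cK(\cdot,\theta_i)$ has length $n$.
\end{lemma}
\begin{proof}
Suppose that there is a second expansion with $n'<n$ terms. Then some $w_i$, say $w_1$, is not a multiple of any of the other $n+n'-1$ inner weight vectors in the two expansions. For each of those vectors, choose a direction orthogonal to it but not to $w_1$. Differentiate both expansions once in each chosen direction. Every term except the one containing $w_1$ is annihilated. Hence the derivative of order $n+n'-1$ of $z\mapsto a_1\sigma(z+b_1)+b_1'$ vanishes identically. This is impossible for a bounded nonconstant function.
\end{proof}

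The second example shows that the bound in Theorem \ref{thm:finite}(iii) cannot be replaced by a polynomial in $m$ and the size of the network.

\begin{proposition}\label{prop:exponential}
Suppose that $\cN$ is given by \eqref{shallow} with $t=s$, and $\rho(\theta)=\exp(-\|\theta\|^2)$. There is a dataset with $m=2s$ for which \eqref{MNI} has a solution of length $2^{s-1}$.
\end{proposition}
\begin{proof}
For $L>0$, take the inputs $\pm L\be_j$, $j\in\mathbb{N}_s$, with the corresponding columns $\pm\be_j$ of $\bC$. Writing coordinates as superscripts, we have
\[
F_{\bX,\bC}(\theta)=\sum_{j=1}^sa^{(j)}\frac{\sinh(Lw^{(j)})}{\cosh b+\cosh(Lw^{(j)})}.
\]
Each fraction has modulus less than $1$. If some $w^{(j)}$ is zero, it follows that $|F_{\bX,\bC}|\rho\le\sqrt{(s-1)/(2e)}$. On the other hand, at $w^{(j)}=L^{-1/2}$, $a^{(j)}=(2s)^{-1/2}$, $b=0$, $b'=\mathbf0$, the value of $F_{\bX,\bC}\,\rho$ tends to $\sqrt{s/(2e)}$ as $L\to\infty$.

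Thus, for large $L$, a maximizer $(w,b,a,b')$ of $|F_{\bX,\bC}|\rho$ has $a\ne\mathbf0$ and no zero coordinate in $w$. For every diagonal sign matrix $S$, the point $(Sw,b,Sa,b')$ is also a maximizer. The $2^{s-1}$ vectors $Sw$ with $S_{11}=1$ are pairwise nonparallel. We apply Proposition \ref{prop:dual}(i) to the counting measure on the corresponding points, and then Lemma \ref{lem:ridge}.
\end{proof}

Finally, we show that both bounds in Theorem \ref{thm:generic} are optimal, however the small perturbation is chosen.

\begin{theorem}\label{thm:sharp}
Suppose that $\cN$ is given by \eqref{shallow}, with $s\ge2$ and $t,m\in\mathbb N$. For each statement below there are an analytic admissible weight $\rho_0$ and $\varepsilon>0$ such that the statement holds for every continuous weight $\rho$ with $|\log(\rho/\rho_0)|\le\varepsilon$.

(i) For some dataset with $m$ distinct inputs, \eqref{MNI} has a solution of length $(s+t)m$.

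(ii) For every $\bX$ in a nonempty open subset of $\R^{s\times m}$, there is $\bY$ for which \eqref{MNI} has a solution of length $tm$.
\end{theorem}
\begin{proof}
We first prove (i). Put $n:=(s+t)m$ and $u:=(\bX,\bC)\in\R^n$. Fix $u_0$ with distinct $x_j$ and nonzero $c_j$.

We claim that the $n$ partial derivatives of $F_u$ with respect to $u$ at $u_0$ are linearly independent functions of $\theta$. Suppose that the derivative in a direction $(\dot x_j,\dot c_j)_{j\in\mathbb{N}_m}$ vanishes identically. Setting $b'=\mathbf0$ gives
\[
\sum_{j=1}^m\Big(\langle\dot c_j,a\rangle\,\sigma(\langle w,x_j\rangle+b)+\langle c_j,a\rangle\langle w,\dot x_j\rangle\,\sigma'(\langle w,x_j\rangle+b)\Big)=0 .
\]
Take $w$ in the dense set where the numbers $\langle w,x_j\rangle$ are distinct, and continue the identity meromorphically in $b$. At $b=\pi\sqrt{-1}-\langle w,x_j\rangle$ only the $j$-th summand can be singular. There $\sigma$ has a simple pole and $\sigma'$ has a double pole. Hence $\langle c_j,a\rangle\langle w,\dot x_j\rangle=0$ and $\langle\dot c_j,a\rangle=0$ for all $a$ and all such $w$. It follows that $\dot x_j=\mathbf0$ and $\dot c_j=\mathbf0$, which proves the claim.

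We may therefore choose $\theta_1,\dots,\theta_n$ such that the gradients $\nabla_uF_{u_0}(\theta_i)$ are linearly independent, $F_{u_0}(\theta_i)\ne0$, $a_i\ne\mathbf0$, and the $w_i$ are nonzero and pairwise nonparallel. Indeed, each requirement excludes only the zero set of a nonzero analytic function on $\Theta^n$. Define
\[
\rho_0(\theta):=\Big(F_{u_0}(\theta)^2+e^{2\|\theta\|^2}\prod_{i=1}^n\|\theta-\theta_i\|^2\Big)^{-1/2}.
\]
This weight is positive, analytic and $O(e^{-\|\theta\|^2})$. It is thus admissible, and $u\mapsto F_u\rho_0$ is continuous in the supremum norm. Moreover, $|F_{u_0}|\rho_0\le1$, with equality exactly at the points $\theta_i$.

Choose disjoint closed balls $U_i$ centered at $\theta_i$. We take them so small that $F_{u_0}$ has no zero on them, and that any choice of one point from each ball satisfies the conditions of Lemma \ref{lem:ridge} on $a_i$ and $w_i$. The supremum of $|F_{u_0}|\rho_0$ outside these balls is less than $1$. Hence, for $u$ near $u_0$ and $\varepsilon$ small,
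\begin{equation}\label{outside}
|F_u|\,\rho<1\quad\text{outside }U_1\cup\dots\cup U_n .
\end{equation}

For $u$ near $u_0$, define a continuous map $G^\rho$ with values in $\R^n$ by
\[
G_i^\rho(u):=\max_{\theta\in U_i}\log\big(|F_u(\theta)|\rho(\theta)\big).
\]
Then $|G_i^\rho-G_i^{\rho_0}|\le\varepsilon$ and $G^{\rho_0}(u_0)=\mathbf0$. The maximum defining $G_i^{\rho_0}(u_0)$ is attained only at $\theta_i$. By Danskin's theorem, $G^{\rho_0}$ is differentiable at $u_0$, and its Jacobian $J$ has the rows $\nabla_uF_{u_0}(\theta_i)/F_{u_0}(\theta_i)$. In particular, $J$ is invertible. Choose $\delta>0$ so small that
\[
\|v-J^{-1}G^{\rho_0}(u_0+v)\|\le\delta/2\quad\text{for }\|v\|\le\delta .
\]
Then choose $\varepsilon$ so small that $\|J^{-1}\|\sqrt n\,\varepsilon\le\delta/2$. We also take $\delta$ and $\varepsilon$ small enough that \eqref{outside} holds and the inputs stay distinct for $\|u-u_0\|\le\delta$.

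The map $v\mapsto v-J^{-1}G^\rho(u_0+v)$ sends the closed ball of radius $\delta$ into itself. By Brouwer's fixed point theorem, $G^\rho(u)=\mathbf0$ for some $u$ with $\|u-u_0\|\le\delta$. In view of \eqref{outside}, $g:=F_u\rho$ is a dual function, and $\Theta(g)$ meets every $U_i$. Proposition \ref{prop:dual}(i) and Lemma \ref{lem:ridge} give a solution of length $n$. This proves (i).

For (ii), fix $\bX_0$ with distinct columns and repeat the construction with $n:=tm$ and $u:=\bC$, choosing $\varepsilon$ half as large. For all $\bX$ in a neighborhood of $\bX_0$ that does not depend on $\rho$, replacing $\bX_0$ by $\bX$ preserves \eqref{outside} and changes each $G_i^\rho$ by at most $\varepsilon$ on the ball of radius $\delta$. The fixed point argument therefore applies to every such $\bX$.
\end{proof}

For the dataset in Theorem \ref{thm:sharp}(i), the solution found has length greater than $tm$. Hence the exceptional set $E_m$ in Theorem \ref{thm:generic} cannot in general be taken empty.

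\section{Concluding Remarks}\label{sec:conclusion}
The kernel representer theorems of \cite{WXY} find one finite network in the solution set of a learning problem in $\BN$. The results above describe the whole solution set, at any depth.

\begin{description}
\item[1. Finiteness for Every Dataset.] For sigmoid-type networks with the Gaussian weight or another weight satisfying (H2), $\Theta(\hat g)$ is finite and every solution is a finite network.
\item[2. Uniqueness and Linear Bounds.] For all activation functions satisfying (H3), an arbitrarily small change of weight makes the $tm$-term MNI solution unique for almost all inputs and all attainable outputs. It also limits every solution, for every dataset, to $(s+t)m$ terms.
\item[3. Optimality.] Both numbers are optimal in general. With the unperturbed Gaussian weight, solutions can have exponential length for the sigmoid and infinite length for ReLU.
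\end{description}

Two questions about the unperturbed Gaussian weight are not settled here. We do not know whether the MNI solution for deep sigmoid networks is unique for almost all data. We also do not know whether Theorem \ref{thm:finite} holds for softplus, SiLU or GELU, which do not satisfy (H1).

\appendix
\section{Results from Transcendence Theory and Real Analytic Geometry}
This appendix states the classical results used above. The first is the case of one derivation in \cite[Theorem 3]{Ax}.

\begin{lemma}\label{lem:Ax}
Suppose that $d\ge1$ and that $u_1,\dots,u_d$ are complex-valued real analytic functions on an open interval, no nontrivial rational linear combination of which is constant. Then $\mathbb C(u_1,\dots,u_d,e^{u_1},\dots,e^{u_d})$ has transcendence degree at least $d+1$ over $\mathbb C$.
\end{lemma}

A subset of $\R^p$ is \emph{semianalytic} if, near each point of $\R^p$, it is a finite union of sets defined by finitely many analytic equations and inequalities. The stratification theorem and the curve selection lemma for such sets give the following; see \cite{BM,Loj}.

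\begin{lemma}\label{lem:semianalytic}
Every semianalytic set $S\subseteq\R^p$ is a countable union of analytic submanifolds. If $S$ has a non-isolated point, then there is a nonconstant real analytic map from an open interval into $S$.
\end{lemma}

Analytic functions $h_1,\dots,h_r$ on $\R^p$ form a \emph{Pfaffian chain} of degree at most $\alpha\geq1$ if each partial derivative of $h_i$ is a polynomial of degree at most $\alpha$ in $\theta,h_1,\dots,h_i$. The following is a simplified form of Khovanskii's bound \cite{Khovanskii}, as given in \cite[Corollary 3.3]{GV}.

\begin{lemma}\label{lem:Khovanskii}
Suppose that $h$ is a polynomial of degree at most $\beta\geq1$ in $\theta$ and such a chain. Then the zero set of $h$ in $\R^p$ has at most $2^{r(r-1)/2+1}(2p(\alpha+\beta))^{p+r}$ connected components.
\end{lemma}

We also used two standard facts of analysis. Sard's theorem states that the critical values of a real $C^\infty$ function on a second countable smooth manifold form a null set. Danskin's theorem concerns $\max_{\theta\in U}h(u,\theta)$, where $U$ is compact and $h$ and $\nabla_uh$ are continuous. If the maximizer $\theta_0$ at $u_0$ is unique, then this maximum is differentiable at $u_0$, with gradient $\nabla_uh(u_0,\theta_0)$.

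\end{document}
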